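# Constant-Degree PTFs Are Optimal Efficient Tests for Noncritical Planted Subgraphs, Assuming Partite Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plant an arbitrary graph Γ, with $m$ edges and maximum degree $\Delta$, in $G(n,p)$ for fixed $p$, and put $b=\max\{\sqrt m,\Delta\}$. We assume that partite planted clique is hard for polynomial-size circuits at every constant density; hardness of its 3-uniform version at density $1/2$ also suffices. Suppose that $b\le n^{1/2-\kappa}$ or $b\ge n^{1/2+\kappa}$ for a fixed $\kappa>0$. We prove that, for every $C$, no polynomial-size test beats the best polynomial threshold function (PTF) of a suitable constant degree by more than $n^{-C}$. In the lower range, the optimal efficient advantage is $(1+o(1))\frac mn\sqrt{(1-p)/(\pi p)}$, and counting edges attains it. Two templates in that range are computationally indistinguishable exactly when every fixed pattern eventually has the same number of copies in both. The results extend to uniform hypergraphs under the corresponding hypergraph hypothesis. The main tool is an unconditional, exact reduction that turns a planted clique with fewer than $\sqrt n$ vertices into a prescribed template, which may have many more.

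## 1 Model, hypothesis, and main results

### 1.1 Templates and their effective clique size

Fix $r\ge2$ and $0<p<1$; graphs are the case $r=2$. Let $E_n=\binom{[n]}r$ and $N=|E_n|$. Under $\mathbb Q$, the coordinates $(X_e)_{e\in E_n}$ are independent Bernoulli$(p)$ variables. A *template* is an $r$-uniform hypergraph Γ on $[n]$, possibly with isolated vertices. The law $\mathbb P_\Gamma$ is that of the union of a sample from $\mathbb Q$ with an independent, uniformly permuted copy of Γ.

For $0\le j<r$, let $\Delta_j$ be the largest number of edges of Γ containing a given $j$-set. Thus $\Delta_0=m=|E(\Gamma)|$. Define the *effective clique size*
$$b=b(\Gamma)=\max_{0\le j<r}\Delta_j^{1/(r-j)}.$$
For fixed $0<\kappa<1/2$, we consider the two ranges
$$b(\Gamma)\le n^{1/2-\kappa},\tag{C$_-$}$$
$$b(\Gamma)\ge n^{1/2+\kappa}.\tag{C$_+$}$$
For graphs, (C$_-$) is the condition of [1], up to a factor of two.

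Circuits may depend on the templates and may use independent coins of arbitrary fixed biases. Fair coins simulate these with polynomial overhead and exponentially small error. The *advantage* of a test $T$ between two laws is $|\mathbb P(T=1)-\mathbb P'(T=1)|$. Write $\mathrm{Eff}_s(\mathbb P,\mathbb P')$ for its supremum over circuits of size at most $n^s$. Write $\mathrm{Ptf}_d(\mathbb P,\mathbb P')$ for its supremum over tests $\mathbf 1_{\{f>0\}}$ with $\deg f\le d$.

A linear threshold function of $k$ bits has integer weights of $O(k\log k)$ bits [10]. Applied to monomials, this shows that every constant-degree PTF has a polynomial-size circuit.

### 1.2 The hypothesis and the theorems

In the *partite planted clique* problem, the vertex set is $[K]\times[M]$, viewed as $K$ parts of size $M$. Under the null, each $r$-set meeting $r$ distinct parts is present independently with probability $q$. Under the alternative, one uniform vertex is selected from each part, and all $r$-sets of selected vertices are added.

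**Hypothesis PPC$(r,q)$.** *For every fixed $\epsilon>0$, there is no sequence of parameters with $M\to\infty$ and $K\le M^{1-\epsilon}$ along which circuits of size $M^{O(1)}$ have advantage tending to one.*

For $q=1/2$ this is the circuit version, with polynomial slack, of the partite conjectures of Brennan and Bresler [2]. Our assumption is
$$\mathrm{PPC}(r,q)\text{ holds for every fixed }0<q<1.\tag{H}$$
By Lemma 4.1, the single statement PPC$(r+1,1/2)$ implies (H).

**Theorem 1.1** (Optimality of constant degree). *Assume* (H), *and fix $\kappa$ and $C>0$. There is $d=d(r,\kappa,C)$ such that the following hold for every fixed $s$ and all sufficiently large $n$.*

1. *Every template satisfying* (C$_-$) *or* (C$_+$) *has*
$$\mathrm{Eff}_s(\mathbb P_\Gamma,\mathbb Q)\le \mathrm{Ptf}_d(\mathbb P_\Gamma,\mathbb Q)+n^{-C}.$$
2. *Every two templates satisfying* (C$_-$) *have*
$$\mathrm{Eff}_s(\mathbb P_\Gamma,\mathbb P_{\Gamma'})\le \mathrm{Ptf}_d(\mathbb P_\Gamma,\mathbb P_{\Gamma'})+n^{-C}.$$

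The degree does not depend on the size exponent $s$. In the range (C$_-$), the theorem comes from a formula for the acceptance probability of every efficient test.

For $U\subseteq E_n$, let $v(U)$ be the number of vertices it covers. Let $\mathrm{inj}(U,\Gamma)$ count the injections of those vertices that send $U$ into $E(\Gamma)$. Put
$$\chi_U(X)=\prod_{e\in U}\frac{X_e-p}{\sqrt{p(1-p)}},\qquad \lambda=\sqrt{\frac{1-p}p},$$
and, with $(n)_v$ the falling factorial,
$$L_\Gamma^{(D)}=\sum_{v(U)\le D}\lambda^{|U|}\,\frac{\mathrm{inj}(U,\Gamma)}{(n)_{v(U)}}\,\chi_U .$$
This polynomial has constant term one and degree at most $\binom Dr$.

**Theorem 1.2** (Acceptance formula). *Assume* (H), *and fix $\kappa$ and an integer $D\ge r$. There is $A=A(r,p,\kappa,D)$ with the following property. For every fixed $s$ and all sufficiently large $n$, every template satisfying* (C$_-$) *and every test $T$ of circuit size at most $n^s$ obey*
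$$\Big|\mathbb P_\Gamma(T=1)-\mathbb E_{\mathbb Q}\big[T\,L_\Gamma^{(D)}\big]\Big|\le A\,\frac m{n^{r/2}}\,n^{-\kappa(D+1-r)}\le A\,n^{-\kappa(D+1)}.$$

**Corollary 1.3** (Dichotomy and exact advantage). *Under* (C$_+$), *a constant-degree PTF has advantage $1-o(1)$, unconditionally. Under* (C$_-$) *and* (H), *for every fixed $s\ge r+1$ and uniformly in the template,*
$$\mathrm{Eff}_s(\mathbb P_\Gamma,\mathbb Q)=(1+o(1))\frac{\lambda m}{\sqrt{2\pi N}}=O(n^{-r\kappa}).$$
*Comparing the number of edges with $pN$ attains this value.*

**Corollary 1.4** (Indistinguishable templates). *Assume* (H), *and let $\Gamma_n,\Gamma_n'$ satisfy* (C$_-$). *The following are equivalent.*

1. *$\mathrm{Eff}_s(\mathbb P_{\Gamma_n},\mathbb P_{\Gamma'_n})=n^{-\omega(1)}$ for every fixed $s$.*
2. *For every fixed $r$-uniform $H$ without isolated vertices, $\mathrm{inj}(H,\Gamma_n)=\mathrm{inj}(H,\Gamma_n')$ for all sufficiently large $n$.*

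### 1.3 Proof strategy

A template satisfying (C$_-$) may be connected and have far more than $\sqrt n$ vertices, so one clique vertex has to control many template vertices. We color the template with $K\ll\sqrt n$ colors and arrange each color class in a cycle. The hidden vertex in part $a$ of the clique instance specifies how far class $a$ is rotated. The position of a template edge then depends on at most $r$ hidden vertices.

Under (C$_-$), the coloring can be chosen so that any $r$ colors carry only boundedly many edges. Each input bit is therefore needed only boundedly often. At a small constant density, it can be split exactly into that many independent copies.

Fine control of the advantage comes from padding the clique instance with fresh vertices, which we do twice. The first padding shows that an efficiently recognizable event cannot be much likelier under planting than under the null, even when its probability is polynomially small. The second shrinks the high-degree part of a test in the null $L^2$ norm. Together they show that this part has a very small planted mean.

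### 1.4 Related work and scope

Our starting point is [1], which proves unconditionally, for $r=2$ and $p=1/2$, that PTFs of degree $c_\kappa\log n/\log\log n$ have vanishing advantage in the lower range. Yu, Zadik, and Zhang [13] show that star counts are optimal for constant-degree strong separation. Elimelech and Huleihel [5] prove a low-degree lower bound when $\max\{m,\Delta^2\}\le n^{1-\epsilon}$, and conjecture that no polynomial-time test exists there. Corollary 1.3 proves that conjecture at fixed densities, under (H). Low-degree bounds alone do not give such a conclusion, since the general polynomial-time low-degree conjecture is false [9]. Chen and Li [4] derive statistical indistinguishability from low-degree bounds for noisy templates of small treewidth. Our results also cover statistically detectable templates.

The closest results on optimal advantage concern cliques. Under the ordinary planted clique conjecture, Hirahara and Shimizu [7] determine its exponent, and Nagda and Raghavendra [11] determine its leading constant. Nagda and Wein [12] study the passage from weak to strong testing in Gaussian models. Our two uses of padding adapt the embedding argument of [7] and the vertex-resampling argument of [11]. Splitting a bit into independent copies is a form of graph cloning [3], and our colorings relax harmonious colorings [8]. The rotation reduction is the new ingredient that brings these tools to arbitrary templates.

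Some assumption is unavoidable, because Corollary 1.3 contains the ordinary planted clique conjecture. Hardness at all constant densities has been assumed before, for example in [6]. We do not derive (H) from the nonpartite conjecture, although Section 7.3 obtains a weaker conclusion from it. Our theorems exclude the window $b=n^{1/2\pm o(1)}$, and Section 7.2 shows that Theorem 1.1 can fail there.

## 2 From codegrees to colorings and embedding counts

Constants may depend on $r,p,\kappa$ and other fixed parameters, but never on Γ. Norms are taken in $L^2$ of the relevant null law, and logarithms are natural. Set
$$K=\lceil n^{(1-\kappa)/2}\rceil,\qquad M=\Big\lfloor \frac n{2K}\Big\rfloor.\tag{2.1}$$
For large $n$ we have $\sqrt n\le M\le n$ and $K\le M^{1-\kappa}$.

**Lemma 2.1** (Coloring with bounded multiplicity). *There is an integer $t=t(r,\kappa)$ such that, for large $n$, every template satisfying* (C$_-$) *has a coloring $c:[n]\to[K]$ with these properties:*

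1. *Every color class has at least $M$ vertices.*
2. *For every $\tau\subseteq[K]$ with $|\tau|\le r$, at most $t$ edges lie inside $c^{-1}(\tau)$.*

*Proof.* Let $h=\lceil2(r+1)/\kappa\rceil$ and $t=(rh)^r$. Color the vertices independently and uniformly. By the Chernoff bound, the first property fails with probability at most $Ke^{-n/(8K)}=o(1)$.

Call a sequence of $h$ edges *growing* if each has a vertex outside the union of its predecessors. A union of fewer than $h$ edges contains at most $t$ edges. Hence any vertex set containing more than $t$ edges contains a growing sequence.

A given sequence lies inside $c^{-1}(\tau)$ with probability at most $(r/K)^w$, where $w$ is the size of its union. For any vertex set $V$ of size at most $rh$, grouping edges by their intersection with $V$ gives
$$\sum_{e\in E(\Gamma),\ e\not\subseteq V}(r/K)^{|e\setminus V|}\le\sum_{J\subseteq V,\ |J|<r}(rb/K)^{r-|J|}\le2^{rh}\,r\,n^{-\kappa/2}.$$
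Here we used $rb/K\le rn^{-\kappa/2}\le1$.

Sum over the edges of a growing sequence, from last to first. The expected number of growing sequences inside $c^{-1}(\tau)$ is at most
$$(2^{rh}rn^{-\kappa/2})^h=O(n^{-r-1}).$$
There are at most $n^r$ sets τ, so the second property also fails with probability $o(1)$. □

The coloring need not be proper. The next lemma extends the counts in [1, Section 2] to hypergraphs.

**Lemma 2.2** (Planted Fourier coefficients). *For every $U\subseteq E_n$,*
$$\mathbb E_{\mathbb P_\Gamma}\chi_U=\lambda^{|U|}\frac{\mathrm{inj}(U,\Gamma)}{(n)_{v(U)}}.\tag{2.2}$$
*Under* (C$_-$), *for every fixed $v\ge r$,*
$$\Big(\sum_{v(U)=v}(\mathbb E_{\mathbb P_\Gamma}\chi_U)^2\Big)^{1/2}=O\Big(\frac m{n^{r/2}}\,n^{-\kappa(v-r)}\Big).\tag{2.3}$$

*Proof.* Given the planted copy, $\chi_U$ has mean $\lambda^{|U|}$ if the copy contains $U$, and mean zero otherwise. The inverse of the planting permutation restricts to a uniform injection on the vertices of $U$. This proves (2.2).

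Cover those vertices by edges of $U$, each of which adds a new vertex. The first edge has at most $r!\,m$ ordered images. A later edge with $j$ old vertices has at most $(r-j)!\,\Delta_j\le(rb)^{r-j}$ extensions. Therefore
$$\mathrm{inj}(U,\Gamma)\le r^v\,m\,b^{v-r}.$$
There are $O(n^v)$ sets with $v(U)=v$. The sum of squares in (2.3) is thus $O(m^2b^{2(v-r)}n^{-v})$, and (C$_-$) completes the proof. □

## 3 An exact reduction for general templates

An edge may use fewer than $r$ colors, so we work with a *layered* clique problem. An instance is an array of bits
$$Z(\tau,x),\qquad \tau\subseteq[K],\quad 1\le|\tau|\le r,\quad x\in[M]^\tau .$$
We identify the index $(\tau,x)$ with the vertex set $\{(a,x_a):a\in\tau\}$. Under $\mathsf Q_{K,M}$ the bits are independent Bernoulli$(q)$. Under $\mathsf P_{K,M}$ we also draw a uniform $z\in[M]^K$ and set every $Z(\tau,z|_\tau)$ to one. For a set $S$ of indices, $\psi_S$ denotes the orthonormal $q$-biased character, defined in the same way as $\chi_U$.

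**Theorem 3.1** (Rotation reduction). *There is $q=q(r,p,\kappa)\in(0,1)$ such that the following holds for large $n$. Let Γ satisfy* (C$_-$), *and take $K,M,t$ from Section 2. There is a randomized circuit $\mathcal R$ of size $n^{O(1)}$ with these properties.*

1. *It maps $\mathsf Q_{K,M}$ exactly to $\mathbb Q$, and $\mathsf P_{K,M}$ exactly to $\mathbb P_\Gamma$.*
2. *If some $z$ satisfies $Z(\tau,z|_\tau)=1$ for all τ, then $\mathcal R(Z)$ always contains a copy of Γ.*
3. *Suppose that $g$ has no Fourier terms of degree at most $tj$. Then $g^{\mathcal R}(Z)=\mathbb E[g(\mathcal R(Z))\mid Z]$ has none of degree at most $j$, and $\|g^{\mathcal R}\|\le\|g\|$.*

*Proof.* Put $p_0=p/(tr^r)$ and $q=p_0^t$. Fix a coloring $c$ from Lemma 2.1.

*Step 1: rotate the color classes.* For each color $a$, choose a permutation $\sigma_a$ of $c^{-1}(a)$ consisting of a single cycle. For a template edge $e$ with color set $c(e)$, and for $x\in[M]^{c(e)}$, define
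$$e^x=\{\sigma_{c(u)}^{\,x_{c(u)}}(u):u\in e\}.$$
This is an $r$-set with the same color set as $e$. For $y\in E_n$, let
$$\mathcal F_y=\{(e,x):e^x=y\}.$$

At most $t$ template edges have color set $c(y)$. Fix one of them, and fix one of its vertices in each color. Each class has at least $M$ vertices, so the image of the vertex of color $a$ determines $x_a$. That image has at most $r$ possible values in $y$. Hence
$$|\mathcal F_y|\le tr^r.\tag{3.1}$$

*Step 2: split the input bits.* Independently for each index $(\tau,x)$, generate bits $W(\tau,x,1),\dots,W(\tau,x,t)$. If $Z(\tau,x)=1$, set them all to one. Otherwise sample $t$ independent Bernoulli$(p_0)$ bits conditioned on not all being one.

The input bit is always the product of its $t$ copies. Since $q=p_0^t$, a Bernoulli$(q)$ input yields $t$ independent Bernoulli$(p_0)$ copies.

*Step 3: assemble the output.* Give the template edges labels $i(e)\in[t]$, distinct among edges with the same color set. Take independent coins $\xi_y$ with
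$$\Pr(\xi_y=0)=\frac{1-p}{(1-p_0)^{|\mathcal F_y|}}.$$
This is at most one, because $(1-p_0)^{|\mathcal F_y|}\ge1-p_0|\mathcal F_y|\ge1-p$ by (3.1). Set
$$Y_y=\xi_y\vee\bigvee_{(e,x)\in\mathcal F_y}W(c(e),x,i(e)).\tag{3.2}$$
The output $\mathcal R(Z)$ is $Y$ with its vertices permuted uniformly at random.

The triple $(c(e),x,i(e))$ determines $(e,x)$. So each bit of $W$ occurs at most once in the whole family of expressions (3.2).

*Step 4: identify the two laws.* Under the null, the $Y_y$ are functions of disjoint collections of independent bits. Each is zero with probability $1-p$. The output therefore has law $\mathbb Q$.

For $z\in[M]^K$, let $\sigma_z$ be the permutation of $[n]$ that acts as $\sigma_a^{z_a}$ on class $a$. If all the bits $Z(\tau,z|_\tau)$ equal one, then (3.2) gives $Y_{\sigma_z(e)}=1$ for every template edge. This proves the second assertion.

Now condition the planted input on $z$. Copies of forced input bits occur only in coordinates belonging to $\sigma_z(E(\Gamma))$. All other copies are independent Bernoulli$(p_0)$. The remaining coordinates of $Y$ are therefore independent Bernoulli$(p)$. After the uniform permutation, the output has law $\mathbb P_\Gamma$.

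*Step 5: track Fourier degree.* Work under the null and let $|S|\le j$. The variable $\psi_S(Z)$ is a function of at most $tj$ bits of $W$. These occur in a set Ω of at most $tj$ coordinates of $Y$. The coordinates outside Ω are independent of one another and of the pair $(\psi_S(Z),Y_\Omega)$. Thus
$$\mathbb E[\chi_U(Y)\psi_S(Z)]=0\qquad\text{whenever }|U|>tj.$$
Permuting vertices preserves degree, so $g^{\mathcal R}$ is orthogonal to $\psi_S$. The norm bound is Jensen's inequality. □

## 4 Rare events in the layered problem

In this section $K$ and $M$ are arbitrary. Let LPC$(r,q)$ denote the statement PPC$(r,q)$ with the layered problem in place of the uniform one.

### 4.1 The additional layers preserve hardness

**Lemma 4.1.** *Each of* (H) *and* PPC$(r+1,1/2)$ *implies* LPC$(r,q)$ *for every fixed $q$. In particular,* PPC$(r+1,1/2)$ *implies* (H).

*Proof.* Suppose that polynomial-size circuits solve the layered problem along a sequence with $K\le M^{1-\epsilon}$, where $0<\epsilon<1$, with both error probabilities at most $1/4$. According to the hypothesis in question, set
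$$(R,q',h)=(r,\,q,\,1)\qquad\text{or}\qquad(R,q',h)=\big(r+1,\ 1/2,\ \lceil\log_2(1/q)\rceil\big).$$
Let $\ell=\lceil\log^2M\rceil$. Take an $R$-uniform partite instance of density $q'$ with $\ell K+hR$ parts of size $M$. For large $M$ there are at most $M^{1-\epsilon/2}$ parts. Reserve $hR$ of them, and divide the others into $\ell$ groups of $K$.

Guess one vertex $w_{i,k}$ in each reserved part, where $i\le h$ and $k\le R$. In each group, define the bit with index $(\tau,x)$ as the product, over $i\le h$, of the indicators of the hyperedges
$$\{(a,x_a):a\in\tau\}\cup\{w_{i,k}:k\le R-|\tau|\}.$$
For a fixed guess, all hyperedges used are distinct. Each unforced bit has mean $(q')^h\le q$, and taking its OR with an independent coin raises the mean to $q$.

Under the null, every guess gives $\ell$ independent null layered instances. Under the alternative, the correct guess gives $\ell$ independent planted ones. Run the assumed circuit on each group, and accept if some guess produces a majority of acceptances. Both error probabilities are at most $M^{hR}e^{-\ell/8}=o(1)$. The size is polynomial, which contradicts the hypothesis.

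Finally, LPC$(r,q)$ implies PPC$(r,q)$, because a test may ignore the lower layers. □

### 4.2 Padding with fresh vertices

Let $2\le M_0\le M$ and $\theta=M_0/M$. Given an instance $B$ with parts of size $M_0$, choose independent uniform injections $\iota_a:[M_0]\to[M]$. Copy $B$ onto their images and fill all remaining indices with fresh Bernoulli$(q)$ bits. Call the result $\mathrm{Pad}(B)$. This operation maps $\mathsf Q_{K,M_0}$ to $\mathsf Q_{K,M}$ and $\mathsf P_{K,M_0}$ to $\mathsf P_{K,M}$.

**Lemma 4.2** (Two effects of padding).

1. *If $u$ has no Fourier terms of degree at most $2^v$, then $F(B)=\mathbb E[u(\mathrm{Pad}(B))\mid B]$ satisfies $\|F\|\le\theta^{v/2}\|u\|$.*
2. *Let a randomized test $T$ have $\mathsf P_{K,M}(T=1)=\alpha>0$, and put $\Phi(B)=\Pr(T(\mathrm{Pad}(B))=1\mid B)$. Then*
$$\mathsf P_{K,M_0}(\Phi<\alpha/2)\le2\sqrt{2\theta\log(1/\alpha)}.$$

*Proof.* For fixed ι, averaging over the fresh bits removes every character that involves a vertex outside the image. The remaining characters are orthonormal. A set of more than $2^v$ indices involves more than $v$ vertices, so it lies in the image with probability at most $\theta^v$. Jensen's inequality over ι gives
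$$\|F\|^2\le\sum_S\widehat u(S)^2\Pr(S\text{ lies in the image})\le\theta^v\|u\|^2.$$

For the second assertion, we use a form of Shearer's inequality. Let μ be a product law on bits, let ν be any law on the same bits, and let a random set $J$ contain each coordinate with probability at most θ. Then the marginals satisfy
$$\mathbb E_J\,\mathrm{KL}(\nu_J\|\mu_J)\le\theta\,\mathrm{KL}(\nu\|\mu).\tag{4.1}$$
Indeed, order the coordinates and let $k_i\ge0$ be the $i$th term in the chain rule for $\mathrm{KL}(\nu\|\mu)$. By convexity, conditioning on fewer earlier coordinates can only decrease that term. Hence $\mathrm{KL}(\nu_J\|\mu_J)\le\sum_{i\in J}k_i$, and averaging proves (4.1).

Draw a planted $B$ with hidden vector $z^0$, and put $Z=\mathrm{Pad}(B)$ and $z=\iota(z^0)$. The vectors $z$ and $z^0$ are independent. Given $z$, the array $Z$ is independent of $(z^0,\iota)$.

Let ν be the joint law conditioned on $T(Z)=1$. This conditioning preserves the conditional independence just described, as well as the law of $(z^0,\iota)$ given $z$. In particular, $z^0$ remains uniform.

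Write $\nu^z$ for the law under ν of the unforced bits of $Z$, given $z$. Write $\mu^z$ for their original product law. The unforced bits of $B$ are the unforced bits of $Z$ that lie in the image of ι; call this index set $J$. Every unforced index contains a vertex $(a,x_a)$ with $x_a\ne z_a$. Given $z$, it therefore belongs to $J$ with probability at most $(M_0-1)/(M-1)\le\theta$.

Apply joint convexity of relative entropy over $(z^0,\iota)$, and then (4.1):
$$\mathrm{KL}(\nu_B\,\|\,\mathsf P_{K,M_0})\le\mathbb E_\nu\,\mathrm{KL}(\nu^z_J\|\mu^z_J)\le\theta\,\mathbb E_\nu\,\mathrm{KL}(\nu^z\|\mu^z)\le\theta\log(1/\alpha).$$
The last step uses the chain rule and the fact that the law of $(z,Z)$ under ν has density at most $1/\alpha$ with respect to its original law.

The density of $\nu_B$ with respect to $\mathsf P_{K,M_0}$ is $\Phi/\alpha$. Pinsker's inequality gives $\mathbb E|\Phi/\alpha-1|\le\sqrt{2\theta\log(1/\alpha)}$, and Markov's inequality finishes the proof. □

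### 4.3 A multiplicative comparison of the two laws

**Proposition 4.3.** *Assume* LPC$(r,q)$, *and fix $0<\epsilon<1$ and $s,C>0$. For all sufficiently large $M$ and all $K\le M^{1-\epsilon}$, the following hold.*

1. *Every test $T$ of circuit size at most $M^s$ satisfies*
$$\mathsf P_{K,M}(T=1)\le(\log M)\,\mathsf Q_{K,M}(T=1)+M^{-C}.$$
2. *Let a randomized circuit of size at most $M^s$ output a dyadic number $G$ with $|G|\le M^s$. Then $F(Z)=\mathbb E[G\mid Z]$ satisfies*
$$|\mathbb E_{\mathsf P_{K,M}}F|\le(\log M)\|F\|+M^{-C}.$$

*Proof.* Suppose the first assertion fails for arbitrarily large $M$. Along that sequence, the planted and null acceptance probabilities $\alpha,\beta$ satisfy
$$\alpha>M^{-C},\qquad\beta<\alpha/\log M.$$
Put $M_0=\lfloor M^{1-\epsilon/2}\rfloor$, so that $K\le M_0^{1-\epsilon/2}$ for large $M$. Given an instance with parts of size $M_0$, run $T$ on $k=\lceil\sqrt{\log M}/\alpha\rceil$ independent paddings. Accept if any run accepts. This circuit has size $M_0^{O(1)}$.

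Its null acceptance probability is at most $k\beta=o(1)$. By Lemma 4.2, its planted rejection probability is at most
$$2\sqrt{2CM^{-\epsilon/2}\log M}+e^{-k\alpha/2}=o(1).$$
This contradicts LPC$(r,q)$.

For the second assertion, let $\bar G$ be the average of independent runs on the same input. Take their number to be the least power of two exceeding $M^{2s+2C+2}$. Then, for every $Z$,
$$\mathbb E\big[|\bar G-F(Z)|\ \big|\ Z\big]\le M^{-C-1}.$$
Let Λ be a power of two in $[M^s,2M^s)$. The test that accepts with probability $|\bar G|/\Lambda$ has polynomial size. Apply the first assertion to it, with its own size exponent and with error exponent $C+s+1$. We obtain
$$|\mathbb E_{\mathsf P}F|\le\mathbb E_{\mathsf P}|\bar G|\le(\log M)\big(\|F\|+M^{-C-1}\big)+2M^{-C-1},$$
which is enough for large $M$. □

## 5 Removing the high-degree part of an efficient test

For a test $T$ on $r$-uniform hypergraphs, let $\varphi(X)=\Pr(T(X)=1\mid X)$. Write
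$$\varphi^{\le d}=\sum_{|U|\le d}\widehat\varphi(U)\chi_U$$
for its Fourier truncation under $\mathbb Q$.

**Proposition 5.1.** *Assume* (H), *and fix $\kappa$ and $C>0$. There is $d_0=d_0(r,\kappa,C)$ such that, for all fixed $d\ge d_0$ and $s$, and all sufficiently large $n$,*
$$\big|\mathbb E_{\mathbb P_\Gamma}[\varphi-\varphi^{\le d}]\big|\le n^{-C}$$
*for every template satisfying* (C$_-$) *and every test of circuit size at most $n^s$.*

*Proof.* Take $K,M,t,q,\mathcal R$ from Theorem 3.1. Lemma 4.1 gives LPC$(r,q)$. Set
$$v=\lceil8(C+1)/\kappa\rceil,\qquad d_0=t\,2^v,\qquad M_0=\lfloor M^{1-\kappa/2}\rfloor .$$
For large $n$,
$$K\le M_0^{1-\kappa/2},\qquad n^{1/4}\le M_0\le n,\qquad\theta=M_0/M\le n^{-\kappa/4}.$$

Let $g=\varphi-\varphi^{\le d}$, so that $\|g\|\le1$. On instances with parts of size $M_0$, define
$$F(B)=\mathbb E\big[g(\mathcal R(\mathrm{Pad}(B)))\mid B\big].$$
Both maps are exact, so $\mathbb E_{\mathsf P_{K,M_0}}F=\mathbb E_{\mathbb P_\Gamma}g$.

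By Theorem 3.1, $g^{\mathcal R}$ has norm at most one and has no terms of degree at most $2^v$. Lemma 4.2 therefore gives
$$\|F\|\le\theta^{v/2}\le n^{-C-1}.$$

To estimate $F(B)$, sample $X=\mathcal R(\mathrm{Pad}(B))$ and output $T(X)-\varphi^{\le d}(X)$. The polynomial $\varphi^{\le d}$ has $n^{O(1)}$ terms, each bounded by a constant. With rounded coefficients built into the circuit, it can be evaluated to within $2^{-n}$ at every input. The resulting circuit has size and output magnitude $M_0^{O(1)}$, uniformly in Γ and $T$. Its conditional mean is within $2^{-n}$ of $F$.

Apply Proposition 4.3 with part size $M_0$ and error exponent $4(C+1)$. This gives
$$|\mathbb E_{\mathbb P_\Gamma}g|\le(\log n)(n^{-C-1}+2^{-n})+n^{-C-1}+2^{-n}\le n^{-C}.\qquad\square$$

## 6 Completion of the main theorems

*Proof of Theorem 1.2.* If $m=0$, the left side vanishes. Otherwise apply Proposition 5.1 with $C=(D+1)/2$ and $d=\max\{d_0,\binom Dr\}$. By (2.2),
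$$\mathbb E_{\mathbb P_\Gamma}\varphi^{\le d}-\mathbb E_{\mathbb Q}\big[\varphi L_\Gamma^{(D)}\big]=\sum_{|U|\le d,\ v(U)>D}\widehat\varphi(U)\,\mathbb E_{\mathbb P_\Gamma}\chi_U .$$
Only the values $D<v(U)\le rd$ occur. Cauchy–Schwarz, $\|\varphi\|\le1$, and (2.3) bound this sum by
$$O\big(m\,n^{-r/2}\,n^{-\kappa(D+1-r)}\big).$$
This also absorbs the error $n^{-(D+1)/2}$, because $m\ge1$ and $\kappa<1/2$. The second inequality of the theorem follows from $m\le b^r\le n^{r/2-r\kappa}$. □

*Proof of Theorem 1.1.* We begin with the second assertion. Choose $D\ge r$ with $\kappa(D+1)\ge C+1$, and put $f=L_\Gamma^{(D)}-L_{\Gamma'}^{(D)}$. By Theorem 1.2, every polynomial-size test satisfies
$$\mathbb P_\Gamma(T=1)-\mathbb P_{\Gamma'}(T=1)=\mathbb E_{\mathbb Q}[Tf]+O(n^{-C-1}).\tag{6.1}$$
Since $\mathbb E_{\mathbb Q}f=0$,
$$|\mathbb E_{\mathbb Q}[Tf]|\le\tfrac12\mathbb E_{\mathbb Q}|f|,\tag{6.2}$$
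with equality for $T=\mathbf 1_{\{f>0\}}$. This test has degree at most $\binom Dr$ and polynomial size, so (6.1) applies to it too. That proves the second assertion. Taking $\Gamma'$ edgeless proves the first assertion under (C$_-$).

Under (C$_+$) we use the moment test of [1, Section 9.3], applied to codegrees. Choose $j<r$ with $\Delta_j\ge n^{(1/2+\kappa)(r-j)}$, so that $\Delta_j^2\ge n^{r-j+2\kappa}$. For a fixed integer $k$ with $2\kappa k\ge r+C+1$, set
$$S_J=\sum_{e\supseteq J}(X_e-p),\qquad a=\frac{(1-p)\Delta_j}2,\qquad f=\sum_{|J|=j}S_J^{2k}-a^{2k}.$$
A sum of at most $n^{r-j}$ independent centered variables, each bounded by one, has $2k$th moment $O(n^{k(r-j)})$. Markov's inequality gives $\mathbb Q(f>0)=O(n^{r-2\kappa k})$.

Given the planting, let $J$ be the image of a $j$-set of codegree $\Delta_j$. Then $S_J$ equals $2a$ plus a centered sum of the same kind. Hence $\mathbb P_\Gamma(f\le0)=O(n^{-2\kappa k})$. It follows that $\mathrm{Ptf}_{2k}(\mathbb P_\Gamma,\mathbb Q)\ge1-n^{-C}$ for large $n$. Take $d=\max\{\binom Dr,2k\}$. □

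*Proof of Corollary 1.3.* The argument just given for (C$_+$) did not use (H). Under (C$_-$), take $D=r$ in Theorem 1.2, and put
$$f=L_\Gamma^{(r)}-1=\frac{\lambda m}N\sum_{e\in E_n}\chi_{\{e\}}.$$
The error in that theorem is $o(m/\sqrt N)$. The central limit theorem, with uniform integrability supplied by the second moment, gives
$$\tfrac12\mathbb E_{\mathbb Q}|f|=(1+o(1))\frac{\lambda m}{\sqrt{2\pi N}}.$$
Now apply (6.2). For $m>0$, the event $f>0$ says that there are more than $pN$ edges, and a circuit of size $n^{r+1}$ decides it. □

*Proof of Corollary 1.4.* If the counts eventually agree, then for each fixed $D$ we eventually have $L_{\Gamma_n}^{(D)}=L_{\Gamma_n'}^{(D)}$. Theorem 1.2 bounds the advantage by $O(n^{-\kappa(D+1)})$ for every $D$.

Conversely, suppose that the counts of some $H$ with $v$ vertices differ for infinitely many $n$. Fix a copy $U$ of $H$ in $E_n$, and let $\Lambda=\max|\chi_U|$, which is a constant. Accept with probability $(1+\chi_U(X)/\Lambda)/2$. The counts are integers, so by (2.2) this test has advantage $\Omega(n^{-v})$ along those $n$. □

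## 7 Examples and limits of the conditions

### 7.1 Large connected templates

Let Γ be the incidence graph of a projective plane of order $\Theta(n^{3/10})$. It has $k=\Theta(n^{3/5})$ nonisolated vertices, $m=\Theta(n^{9/10})$, and $b=\Theta(n^{9/20})$. A null sample contains it with probability at most $n^kp^m=o(1)$, so unrestricted detection succeeds. Under (H), the optimal efficient advantage is $\Theta(n^{-1/10})$.

Any two points of the plane have a common neighbor. A coloring with fewer colors than points therefore repeats a color pair on two edges. This is why the reduction needs to split bits.

Next, take two graphs that satisfy (C$_-$), are regular of the same degree on the same number of nonisolated vertices, and have girth tending to infinity. Their balls of any fixed radius are eventually isomorphic trees. Hence they have equal homomorphism counts from each fixed graph without isolated vertices. Möbius inversion over vertex partitions then gives equal embedding counts. Under (H), Corollary 1.4 shows that their planted laws are computationally indistinguishable, even if only one template is connected or only one is bipartite.

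The model of [5] also allows template edges to appear with a fixed probability $p'\in(p,1)$. Its planted law is a mixture of laws $\mathbb P_{\Gamma_0}$ with $\Gamma_0\subseteq\Gamma$. Since $b(\Gamma_0)\le b(\Gamma)$ and our bounds are uniform, (H) and (C$_-$) give efficient advantage $O(m/n)$ in that model as well.

### 7.2 Why the critical window is excluded

Take $r=2$ and $p=1/2$, and let Γ be a star with $\lceil\sqrt n\log n\rceil$ leaves. The maximum degree detects it with advantage $1-o(1)$, by Hoeffding's inequality.

Fix $d$ and choose $0<\kappa'<1/(4d+2)$. For all $1\le j\le2d$ and large $n$,
$$\sum_u\deg_\Gamma(u)^j=n^{j/2+o(1)}\le n^{(j+1)(1/2-\kappa')}.$$
By [1, Corollary 1.3], these inequalities imply $\mathrm{Ptf}_d(\mathbb P_\Gamma,\mathbb Q)\to0$. Thus the conclusion of Theorem 1.1 fails unconditionally for a template with $b=n^{1/2+o(1)}$.

### 7.3 A consequence of the ordinary conjecture

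The partite hypothesis provides exactly one hidden vertex in each part. To obtain a graph that merely contains Γ, at least one is enough.

**Proposition 7.1.** *Suppose that, for all fixed $q\in(0,1)$ and $\epsilon>0$, there is no sequence with $n'\to\infty$ and $k\le(n')^{1/2-\epsilon}$ along which polynomial-size circuits detect a uniformly planted $k$-clique in $G(n',q)$ with advantage tending to one. Let the graphs $\Gamma_n$ satisfy* (C$_-$). *Then any polynomial-size test that accepts only $\Gamma_n$-free graphs accepts $G(n,p)$ with probability $o(1)$.*

*Proof.* Suppose the acceptance probability is at least $\delta>0$ infinitely often. Use $K,M,q$ from Theorem 3.1, and put
$$\ell=\lceil\log^2n\rceil,\qquad n'=\ell KM+1,\qquad k=\ell^2K+1.$$
For large $n$, we have $k\le(n')^{1/2-\kappa/4}$.

For each vertex $w$ of the input, divide the other vertices, in order, into $\ell$ groups of $K$ parts of size $M$. Each group gives a layered instance, with adjacency to $w$ as its first layer. Apply $\mathcal R$ and then the test to each group. Declare the input planted if, for some $w$, the test rejects all $\ell$ outputs.

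Under the null this has probability at most $n'(1-\delta)^\ell=o(1)$. Under the alternative, let $w$ be a uniformly chosen clique vertex. With probability at least $1-\ell Ke^{-\ell}$, every part meets the clique. All $\ell$ outputs then contain $\Gamma_n$ by Theorem 3.1, so the test rejects them. This contradicts the assumption. □
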